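\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\idx}{\operatorname{idx}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\fm}[1]{\mathsf{#1}}
\newcommand{\twoup}[2]{2^{\uparrow #1}(#2)}
\newcommand{\Tower}{\textsc{Tower}}
\newcommand{\NEXP}{\textsc{NExpTime}}

\title{The Price of Separateness\\[1ex]
\large Tower Heights of Nine Succinctness Gaps, up to Constant Factors}
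\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voigt studied nine extensions of decidable first-order fragments that quantify more freely over variables which share no atoms. We show that translating a sentence of length $\ell$ back into the underlying fragment costs, in the worst case, a tower of exponentials for all nine, and we determine its height up to a constant factor. The height is $\Theta(\ell)$ for seven of them. It is $\Theta(\sqrt{\ell})$ for the separated Ackermann fragment and the separated G\"odel--Kalm\'ar--Sch\"utte fragment. For the latter we let translations add unary predicate symbols, because we show that an equivalent sentence need not exist. For four of the nine extensions the earlier lower bounds were at best exponential. We also prove that satisfiability is \Tower-complete for the separated two-variable, guarded, loosely guarded, guarded-negation, and G\"odel--Kalm\'ar--Sch\"utte fragments, but only 2-\NEXP-complete for the separated Ackermann fragment (relational and without equality).
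\end{abstract}

\section{Introduction}

The classical decision problem asks which syntactic classes of first-order sentences have a decidable satisfiability problem~\cite{BGG}. One way to enlarge such a class is to relax its restrictions for sets of variables that are \emph{separated}, meaning that no atom contains variables from two of the sets. Sturm, Voigt, and Weidenbach~\cite{SVW} used this idea to define the separated fragment (SF). Voigt~\cite{V19} then defined separated versions of the Bernays--Sch\"onfinkel--Ramsey (BSR), Ackermann (AF), G\"odel--Kalm\'ar--Sch\"utte (GKS), guarded (GF), loosely guarded (LGF), guarded-negation (GNFO), two-variable (FO$^2$), and fluted (FL) fragments. Their names carry the prefix S.

The main results of~\cite{V19} are translations of these nine extensions into their base fragments and lower bounds on the length of such translations. The bounds are non-elementary for the extensions of BSR and of the guarded logics. They are exponential for SFO$^2$ and SGKS, super-polynomial under a complexity assumption for SAF, and absent for SFL. In the present paper we prove matching upper and lower bounds on the tower height in all nine cases.

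\begin{definition}[Succinctness gap]\label{def:gap}
Let $F$ be one of the nine extensions. A \emph{translation} of $\varphi\in F$ is an equivalent sentence of the base fragment over the same vocabulary. For $F=\text{SGKS}$ we also admit GKS sentences $\psi$ with additional unary predicate symbols such that the models of $\varphi$ are exactly the reducts of models of $\psi$. We write $\gap_F(\ell)$ for the least $s$ such that every $F$-sentence of length at most $\ell$ has a translation of length at most $s$.
\end{definition}

Some exception for SGKS is necessary. Contrary to Theorem~6.6 of~\cite{V19}, there is an SGKS sentence that is equivalent to no GKS sentence (Proposition~\ref{prop:counter}). Let $\tow(0):=1$ and $\tow(k+1):=2^{\tow(k)}$.

\begin{theorem}\label{thm:main}
Let length be the number of symbol occurrences. Then
\begin{enumerate}
\item[(a)] $\gap_F(\ell)$ lies between $\tow(\Omega(\sqrt\ell))$ and $\tow(O(\sqrt\ell))$ if $F$ is SAF or SGKS;
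\item[(b)] $\gap_F(\ell)$ lies between $\tow(\Omega(\ell))$ and $\tow(O(\ell))$ if $F$ is SF, SBSR, SGF, SLGF, SGNFO, SFO$^2$, or SFL.
\end{enumerate}
The lower bounds need only unary and binary predicate symbols. They hold even if translations have to be correct on finite structures only.
\end{theorem}

Our second result settles the complexity of satisfiability for six of the fragments. For the other three it is already known to be non-elementary: see~\cite{V17a} for SF $\subseteq$ SBSR and~\cite{PST} for FL $\subseteq$ SFL.

\begin{theorem}\label{thm:complexity}
\leavevmode
\begin{enumerate}
\item[(a)] Satisfiability for each of SGKS, SFO$^2$, SGF, SLGF, and SGNFO is \Tower-complete under elementary reductions.
\item[(b)] Satisfiability for SAF, which is relational and has no equality, is 2-\NEXP-complete. Every satisfiable SAF sentence of length $\ell$ has a model of size $2^{2^{O(\ell)}}$.
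\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{Succinctness gaps for sentences of length $\ell$. For SGKS see Definition~\ref{def:gap}.}
\medskip
\begin{tabular}{llll}
Extension & Base & Lower bound in~\cite{V19} & Tower height proved here\\
\hline
SF, SBSR & BSR & tower of height $\Omega(\sqrt\ell)$ & $\Theta(\ell)$\\
SGF, SLGF & GF, LGF & tower of height $\Omega(\sqrt\ell)$ & $\Theta(\ell)$\\
SGNFO & GNFO & tower of height $\Omega(\sqrt\ell)$ & $\Theta(\ell)$\\
SFO$^2$ & FO$^2$ & exponential & $\Theta(\ell)$\\
SFL & FL & none & $\Theta(\ell)$\\
SAF & AF & super-polynomial (conditional) & $\Theta(\sqrt\ell)$\\
SGKS & GKS & exponential & $\Theta(\sqrt\ell)$
\end{tabular}
\end{table}

The lower bound for SAF rests on the following observation. To say that $a$ and $b$ encode the same set, one would normally quantify universally over the members of $a$. SAF forbids this when $a$ is itself universal. We can instead take a universal variable $z$ that shares no atom with $a$ or $b$, and choose \emph{existentially} an entry of $a$ and an entry of $b$ that both match $z$. Matching is the same task one level down, now with three arguments. So $n$ levels can be compared with $O(n^2)$ symbols. The upper bound in Theorem~\ref{thm:main}(a) shows that this quadratic cost is unavoidable.

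Voigt~\cite{V17b} first presented SAF as the \emph{generalized Ackermann fragment} and left open whether it is non-elementarily more compact than AF. By our theorems the answer is yes for the length of sentences and no for the size of smallest models. Fiuk, Kiero\'nski, and Michielini~\cite{FKM} proved that Maslov's class $\overline{\mathrm K}$ is \NEXP-complete, and they list the generalized Ackermann fragment among its subfragments. However, the inclusion in Proposition~5.11 of~\cite{V19} concerns a more liberal definition of Maslov's class than theirs. Their definition excludes an atom $B(y,z)$ under the prefix $\forall x\exists y\forall z$, and our hardness proof uses such atoms. By Theorem~\ref{thm:complexity}(b), the \NEXP{} bound does not extend to SAF. Their theorem on $\overline{\mathrm K}$ is unaffected.

Several of our tools have earlier sources. Encodings of tower-sized objects go back to Stockmeyer~\cite{Sto}. Voigt used them for SF~\cite{V17a} and to simulate unrestricted quantification over bounded domains (\cite{V19}, Proposition~3.10). G\"oller, Jung, and Lohrey~\cite{GJL} compare such encodings along two independent coordinates in product modal logic, as our formula $\fm{Sim}$ does. The counting argument for disjoint unions follows Dawar, Grohe, Kreutzer, and Schweikardt~\cite{DGKS}; see~\cite{San} for decompositions of prefix classes. Our small models for SAF combine strategies that depend on finite information, as in~\cite{V17b}, with random structures in the style of Gurevich and Shelah~\cite{GS}.

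\section{Preliminaries}

\subsubsection*{Syntax}

All vocabularies are relational. We write $\len(\varphi)$ for the length of $\varphi$. The connectives $\rightarrow,\leftrightarrow$ and the truth constants are abbreviations. Distinct quantifiers bind distinct variables, after tacit renaming, except in two-variable and fluted formulas. We set $\twoup{0}{m}:=m$ and $\twoup{k+1}{m}:=2^{\twoup{k}{m}}$, so that $\twoup{k}{\tow(h)}=\tow(k+h)$.

BSR, AF, and GKS are the prefix classes $\exists^*\forall^*$, $\exists^*\forall\exists^*$, and $\exists^*\forall\forall\exists^*$, the last two without equality. The following restates Definitions~5.1 and~6.1 of~\cite{V19}.

\begin{definition}[SAF and SGKS]\label{def:threads}
An equality-free prenex sentence is in SGKS if its variables can be partitioned into a set $Y$ of existential variables and \emph{threads} $T_1,\dots,T_t$ as follows.
\begin{enumerate}
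\item[(i)] The quantifiers of $T_j$ form a subsequence of the prefix, not necessarily contiguous, of shape $\forall\exists^*$ or $\forall\forall\exists^*$. Its first variable $x_j$ is the \emph{head} of $T_j$.
\item[(ii)] If an atom contains a variable from $T_j$, then each of its variables lies in $T_j$, or lies in $Y$ and precedes $x_j$.
\end{enumerate}
The sentence is in SAF if this can be done with all threads of shape $\forall\exists^*$. The atoms in (ii) are the \emph{$j$-atoms}. Atoms with all variables in $Y$ are \emph{$0$-atoms}.
\end{definition}

We need the following about the other fragments of~\cite{V19}.
\begin{itemize}
\item SF consists of the prenex sentences in which no atom contains both a universal variable and a non-leading existential variable. It is contained in SBSR.
\item In SFO$^2$ the variables are divided into pairwise separated sets of size at most two.
\item In SFL there is no equality, and the variables come from sequences $x^i_1,x^i_2,\dots$. Every atom has the form $P(x^i_k,x^i_{k+1},\dots,x^i_m)$, and its variables are quantified in this order.
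\item SGF is built from atoms by Boolean connectives and the quantifications $\exists\bar u.\,\gamma\wedge\psi$ and $\forall\bar u.\,\gamma\rightarrow\psi$. Here $\gamma$ is an atom containing $\bar u$, and the free variables of $\psi$ missing from $\gamma$ are separated from $\bar u$ in $\psi$. SGF is contained in SLGF.
\item SGNFO is built from atoms by $\wedge,\vee,\exists$ and negations $A_1\wedge\dots\wedge A_m\wedge\neg\psi$. The variables of $\psi$ must split into $m$ sets that are pairwise separated in $\psi$, such that the free variables of $\psi$ in the $i$-th set are exactly those occurring in the atom $A_i$.
\end{itemize}

\subsubsection*{Models and Complexity}

\Tower{} is the class of problems decidable in time $\tow(e(n))$ for some elementary function $e$~\cite{Sch}. Satisfiability for GKS, FO$^2$, GF, LGF, and GNFO is decidable in doubly exponential time~\cite{BGG,GKV,Gra,BCS}. We also use the known small model properties.

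\begin{proposition}[\cite{GKV}; \cite{BGO}, Theorem~1.7; \cite{BCS}]\label{prop:small}
Every satisfiable sentence of length $s$ from FO$^2$, GF, LGF, or GNFO has a model of size at most $\twoup{2}{s^{O(1)}}$.
\end{proposition}

The result in~\cite{BGO} is stated for clique-guarded sentences. An LGF sentence becomes clique-guarded, at polynomial cost, if we conjoin the enclosing guards to each guard and quantify their surplus variables existentially.

\section{Separateness and Iterated Power Sets}\label{sec:sets}

This section constructs the sentences behind all our non-elementary lower bounds. We first fix a format in which membership in the various fragments is easy to check.

\subsection{Forest Sentences}

Fix a binary symbol $E$. A \emph{step} from $v$ is a quantification of one of the forms
\[
(\exists v'\lhd v)\,\psi:=\exists v'.\,E(v,v')\wedge\psi,
\qquad
(\forall v'\lhd v)\,\psi:=\forall v'.\,\neg E(v,v')\vee\psi .
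\]
We call $v$ the \emph{parent} of $v'$. Variables not introduced by steps are \emph{roots}. A root and its descendants form a \emph{tree}. A \emph{forest sentence} is an equality-free sentence in negation normal form in which every non-unary atom is $R(v,v')$ with $v$ the parent of $v'$. In particular, distinct trees are separated. At a given place in the sentence, the innermost variable in scope of each tree is called \emph{current}.

\begin{lemma}\label{lem:forest}
Let $\varphi$ be a forest sentence, and let $\varphi'$ arise by moving its quantifiers to the front in left-to-right order.
\begin{enumerate}
\item[(a)] If every tree is wholly universal or wholly existential, then $\varphi'$ is in SF.
\item[(b)] If all steps are existential, then $\varphi'$ is in SAF. If every universal step introduces the only child of a universal root, then $\varphi'$ is in SGKS.
\item[(c)] Suppose that every step starts from a current variable, that atoms contain only current variables and their parents, and that at most $c$ roots are in scope at any place. Then equivalent sentences of length $O(c\cdot\len(\varphi))$ in SFO$^2$, SFL, SGF, and SGNFO can be computed in polynomial time.
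\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), the trees with universal roots are the threads, and all other variables form $Y$.

In (c), the variables of one tree that are in scope always form a path from the root. For SFL, name every variable by its tree and its depth. For SFO$^2$, name it by its tree and the parity of its depth. This captures no variable, since only the last two variables of a path are ever used.

For SGF, guard each root $v$ by $v\approx v$. Steps are guarded already. A variable shares atoms only with its parent and its children, so it is separated from all free variables of its scope that are missing from its guard.

For SGNFO, add a vacuous existential root at the front. Rewrite $\forall v.\,\psi$ as $\neg\exists v.\,\neg\psi$ for roots, and $(\forall v'\lhd v)\psi$ as $\neg(\exists v'\lhd v)\neg\psi$. To each negation conjoin one atom per current variable: $v\approx v$ for a root $v$, and $E(v,v')$ for a variable $v'$ with parent $v$. These atoms are valid or asserted by enclosing steps, so equivalence is preserved. They cover the free variables of the negated formula. The trees give the required partition, where trees rooted inside the negated formula are added to the first set.
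\end{proof}

\subsection{Two Ways of Comparing Sets}

Fix $n\ge1$. Let $H_0:=\{\emptyset\}$ and let $H_{k+1}$ be the power set of $H_k$. Then $|H_k|=\tow(k)$. We use unary symbols $G_0,\dots,G_{n+1}$, binary symbols $E,M$, and the abbreviations $L_k(x):=G_k(x)\wedge\neg G_{k+1}(x)$ and
\[
\fm{down}(x,z):=\bigvee_{k<n}\bigl(L_{k+1}(x)\wedge L_k(z)\bigr),\qquad
\fm{same}(x,z):=\bigvee_{k\le n}\bigl(L_k(x)\wedge L_k(z)\bigr).
\]
A structure is \emph{layered} if it satisfies
\begin{gather}
\Bigl(\forall x.\,G_0(x)\wedge\neg G_{n+1}(x)\wedge\bigwedge_{k\le n}\bigl(G_{k+1}(x)\rightarrow G_k(x)\bigr)\Bigr)\wedge\bigwedge_{k\le n}\bigl(\exists x.\,L_k(x)\bigr),\tag{A1}\\
\forall x.\,(\forall x'\lhd x)\,\fm{down}(x,x').\tag{A2}
\end{gather}
Each element of a layered structure satisfies exactly one $L_k$, and we call $k$ its \emph{level}. Its \emph{successors} along $E$ have level $k-1$. An element $a$ of level $k$ has the \emph{value}
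\[
\val(a):=\{\val(a')\mid E(a,a')\text{ and }M(a,a')\}\in H_k .
\]
Elements of level $0$ are \emph{regular}. An element $a$ of level $k+1$ is \emph{regular} if its successors take all values in $H_k$ and, for every successor $a'$, we have $M(a,a')$ exactly when $\val(a')\in\val(a)$.

The \emph{standard structure} $\cH_n$ has one element of level $k$ for each member of $H_k$, $k\le n$. Its relation $E$ contains all pairs from level $k+1$ to level $k$, and $M(a,a')$ holds for such a pair if $a'\in a$. All its elements are regular.

Let $\fm{Sim}_0$ and $\fm{Eq}_0$ be true, and define
\begin{align*}
\fm{Sim}_{d+1}(a,b)&:=(\forall a'\lhd a)(\exists b'\lhd b)\bigl((M(a,a')\leftrightarrow M(b,b'))\wedge\fm{Sim}_d(a',b')\bigr),\\
\fm{Eq}_{d+1}(a_1,\dots,a_m)&:=\forall z.\,\fm{down}(a_1,z)\rightarrow(\exists a_1'\lhd a_1)\cdots(\exists a_m'\lhd a_m)\\
&\qquad\Bigl(\bigwedge_{i}\bigl(M(a_i,a_i')\leftrightarrow M(a_1,a_1')\bigr)\wedge\fm{Eq}_d(a_1',\dots,a_m',z)\Bigr),\\
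\fm{Neq}(a,b)&:=(\exists a'\lhd a)(\exists b'\lhd b)\bigl((M(a,a')\leftrightarrow\neg M(b,b'))\wedge\fm{Eq}_n(a',b')\bigr).
\end{align*}
Each recursion has a single recursive call. Thus $\fm{Sim}_n(a,b)$ has length $O(n)$, while $\fm{Eq}_n(a,b)$ and $\fm{Neq}(a,b)$ have length $O(n^2)$. All steps in the last two formulas are existential.

\begin{lemma}\label{lem:compare}
Consider a layered structure whose elements of level at most $k$ are regular, and let $d\ge k$. On arguments of level $k$, each of $\fm{Sim}_d$ and $\fm{Eq}_d$ holds exactly when all arguments have the same value, and $\fm{Neq}$ holds exactly when the two values differ.
\end{lemma}

\begin{proof}
We use induction on $k$, for all numbers of arguments at once. On level $0$ all values agree, $\fm{Sim}_d$ and $\fm{Eq}_d$ hold vacuously, and $\fm{Neq}$ fails.

On level $k+1$, the recursive call forces the chosen successors to have a common value $t\in H_k$. In $\fm{Eq}_d$ this value is $\val(z)$. By regularity, such successors exist for every $t$, and the $M$-atoms tell whether $t$ belongs to the values of the arguments. Hence $\fm{Sim}_d$ and $\fm{Eq}_d$ say that these values agree on every $t$, and $\fm{Neq}$ says that they disagree on some $t$.
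\end{proof}

From now on $(\fm{eq},\fm{neq})$ stands either for $(\fm{Sim}_n,\neg\fm{Sim}_n)$, the \emph{path version}, or for $(\fm{Eq}_n,\fm{Neq})$, the \emph{thread version}. We identify formulas with their negation normal forms.

\subsection{Enforcing the Hierarchy}

Define
\begin{align*}
\fm{in}(z,x)&:=(\exists x'\lhd x)\bigl(M(x,x')\wedge\fm{eq}(x',z)\bigr),\\
\fm{out}(z,x)&:=(\exists x'\lhd x)\bigl(\neg M(x,x')\wedge\fm{eq}(x',z)\bigr),\\
\fm{agree}(w,x,y)&:=\bigl(\fm{in}(w,x)\wedge\fm{in}(w,y)\bigr)\vee\bigl(\fm{out}(w,x)\wedge\fm{out}(w,y)\bigr),\\
\fm{differ}(w,x,y)&:=\bigl(\fm{in}(w,x)\wedge\fm{out}(w,y)\bigr)\vee\bigl(\fm{out}(w,x)\wedge\fm{in}(w,y)\bigr).
\end{align*}
Let $\Xi_n$ be the conjunction of (A1), (A2), and
\begin{align}
\forall xz.\,\fm{down}(x,z)\rightarrow{}&\fm{in}(z,x)\vee\fm{out}(z,x),\tag{A3}\\
\forall xz.\,\fm{down}(x,z)\rightarrow{}&\exists y.\,(\forall x'\lhd x)\bigl(\fm{neq}(x',z)\vee(M(x,x')\leftrightarrow G_1(y))\bigr),\tag{A4}\\
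\forall xz.\,\fm{down}(x,z)\rightarrow{}&\exists y.\,\fm{same}(x,y)\wedge\forall w.\,\fm{down}(x,w)\rightarrow\notag\\
&\quad\bigl(\fm{eq}(w,z)\wedge\fm{differ}(w,x,y)\bigr)\vee\bigl(\fm{neq}(w,z)\wedge\fm{agree}(w,x,y)\bigr).\tag{A5}
\end{align}
The path version of $\Xi_n$ has length $O(n)$ and meets the conditions of Lemma~\ref{lem:forest}(c) with $c=4$. In the thread version, the only universal steps are those displayed in (A2) and (A4). Its prenex form is therefore in SGKS.

\begin{lemma}\label{lem:hierarchy}
In both versions, $\cH_n\models\Xi_n$. In every model of $\Xi_n$ all elements are regular, $\val$ maps level $k$ onto $H_k$ for all $k\le n$, and $\fm{in},\fm{out}$ express membership and non-membership of values between consecutive levels.
\end{lemma}

\begin{proof}
In $\cH_n$ all abbreviations have their intended meaning by Lemma~\ref{lem:compare}. So (A1)--(A3) hold. In (A4), choose $y$ on level $1$ if $z\in x$ and on level $0$ otherwise. In (A5), let $y$ be the symmetric difference of $x$ and $\{z\}$.

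For an arbitrary model we use induction on the level. Level $0$ is nonempty by (A1). Suppose the claims hold up to level $k<n$, so that $\fm{eq}$ and $\fm{neq}$ are correct on level $k$. Let $a$ have level $k+1$, let $t\in H_k$, and take $z$ of level $k$ with value $t$. By (A3), $a$ has a successor of value $t$. By (A4), $M(a,a')$ has the same truth value for all such successors $a'$. Hence $a$ is regular, and $\fm{in},\fm{out}$ are correct between levels $k$ and $k+1$.

Now (A5) says that the set of values on level $k+1$ is closed under symmetric difference with any singleton from $H_k$. This set is nonempty by (A1), so it is all of $H_{k+1}$.
\end{proof}

\section{The Separated Ackermann and G\"odel--Kalm\'ar--Sch\"utte Fragments}

\subsection{Expressiveness of SGKS}

The definition of SGKS allows other quantifiers between the two universal quantifiers of a thread. This adds expressive power.

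\begin{proposition}\label{prop:counter}
No GKS sentence is equivalent to the SGKS sentence
\[
\varphi:=\forall x\exists y\forall x'.\,\bigl(Q(y)\wedge\neg P(x,x')\bigr)\vee\bigl(\neg Q(y)\wedge\neg R(x,x')\bigr).
\]
\end{proposition}

\begin{proof}
Membership in SGKS is witnessed by $Y=\{y\}$ and $T_1=\{x,x'\}$. If $Q$ is neither empty nor full, $\varphi$ says that no element has both a $P$-successor and an $R$-successor. Let $\cA$ be the disjoint union of one $Q$-point and of countably infinitely many unmarked points, $P$-edges, and $R$-edges each. Let $\cB$ extend $\cA$ by three elements $d,p,r$ with $P(d,p)$ and $R(d,r)$. Then $\cA\models\varphi$ and $\cB\not\models\varphi$.

Suppose $\cA\models\forall xx'\exists\bar u.\,\chi(\bar c,x,x',\bar u)$ with quantifier-free $\chi$. Deleting any one of $d,p,r$ from $\cB$ leaves a structure isomorphic to $\cA$ by an isomorphism fixing $\bar c$. Every pair of elements of $\cB$ lies in one of these three substructures and has witnesses $\bar u$ there. So every GKS sentence true in $\cA$ is true in $\cB$.
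\end{proof}

Decidability and the finite model property of SGKS (\cite{V19}, Corollary~6.7) remain valid, as the next theorem shows.

\subsection{Translation into AF and GKS: Upper and Lower Bounds}

We shift quantifiers inwards, as in~\cite{V19}, but keep the formula in disjunctive form throughout. Existential quantifiers are then cheap. A universal quantifier turns out to add to the height of the tower only if its thread is long, and there are few long threads.

\begin{theorem}\label{thm:sqrt}
Every SAF or SGKS sentence of length $\ell$ has a translation, in the sense of Definition~\ref{def:gap}, that is computable in time $\tow(O(\sqrt\ell))$.
\end{theorem}

\begin{proof}
Fix a partition as in Definition~\ref{def:threads}. Let $F_j^0$ be the set of $\wedge$-$\vee$-combinations of $j$-atoms and their negations. For $e<|T_j|$, let $F_j^{e+1}$ be the set of $\wedge$-$\vee$-combinations of formulas $\cQ v.\,\beta$, where $\beta\in F_j^e$ and $\cQ v$ is the $(e+1)$-st quantifier of $T_j$ from the right. There are at most $2^{2^q}$ inequivalent Boolean combinations of $q$ formulas. So $F_j^e$ has at most $\twoup{2e+2}{\ell}$ members up to equivalence.

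Put $r:=\lceil\sqrt\ell\,\rceil$ and $W:=\twoup{2r+2}{\ell}$. Call a thread \emph{long} if it has more than $r$ variables, and \emph{short} otherwise. There are fewer than $r$ long threads.

\medskip\noindent\emph{Stage I: shifting quantifiers.}
We process the prefix from right to left. A thread is \emph{open} until its head has been processed. We keep the processed part of the sentence in the equivalent form
\begin{equation}\label{eq:form}
\bigvee_{\lambda\in\Lambda}\Bigl(\alpha_{\lambda,0}\wedge\bigwedge_{T_j\text{ open}}\alpha_{\lambda,j}\Bigr),
\end{equation}
in which no processed variable is free. For open $T_j$ we have $\alpha_{\lambda,j}\in F_j^e$, where $e$ counts the processed variables of $T_j$. The formula $\alpha_{\lambda,0}$ is built by $\wedge$, $\vee$, and quantifiers $\exists y$ with $y\in Y$ from $0$-literals and members of the sets $F_j^{|T_j|}$. Its free variables lie in $Y$. Initially, (\ref{eq:form}) is a disjunctive normal form of the matrix.

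Let $v$ be the next variable. Let $j$ be the number of its thread, or $j=0$ if $v\in Y$. Then $v$ is free only in the components $\alpha_{\lambda,j}$. For $v\in Y$ this holds because the heads of all open threads precede $v$.

If $v$ is existential, replace each $\alpha_{\lambda,j}$ by $\exists v.\,\alpha_{\lambda,j}$. If $v$ is universal, let $\beta_\lambda$ be the conjunction of the other components of the $\lambda$-th disjunct, and use
\begin{equation}\label{eq:shift}
\forall v.\bigvee_{\lambda\in\Lambda}(\alpha_{\lambda,j}\wedge\beta_\lambda)
\quad\equiv\quad
\bigvee_{\emptyset\ne S\subseteq\Lambda}\Bigl(\bigl(\forall v.\bigvee_{\lambda\in S}\alpha_{\lambda,j}\bigr)\wedge\bigwedge_{\lambda\in S}\beta_\lambda\Bigr).
\end{equation}
The implication from right to left is clear. For the converse, take for $S$ the set of those $\lambda$ for which $\beta_\lambda$ is true. It suffices to keep in $S$ one index for each equivalence class of the formulas $\alpha_{\lambda,j}$ represented there. Hence, \emph{if $T_j$ is short, we may and do restrict (\ref{eq:shift}) to sets with $|S|\le W$}.

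Regroup the conjunctions by components. If $v$ was the head of $T_j$, merge component $j$ into component $0$. This restores the form (\ref{eq:form}).

\medskip\noindent\emph{The cost of Stage I.}
Let $s\ge2$ bound the current length. Each disjunct on the right of (\ref{eq:shift}) has length $O(s)$. Existential quantifiers and universal quantifiers of short threads therefore lead to length at most $s^{cW}$, for an absolute constant $c$. Call these quantifiers \emph{cheap}. Each of the fewer than $2r$ others leads to length $2^s\cdot O(s)$.

Take $c$ large and start from the bound $s_0:=(cW)^\ell$, which exceeds the initial length. For $s\ge s_0$, a whole run of at most $\ell$ cheap quantifiers raises the bound $s$ to at most $s^{(cW)^\ell}\le s^s$. A quantifier that is not cheap also raises it to at most $s^s$. There are at most $4r$ such phases, and $s^s\le\twoup{2}{s}$. The final length is thus at most $\twoup{8r}{s_0}\le\tow(O(\sqrt\ell))$.

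\medskip\noindent\emph{Stage II: restoring the prefix.}
Rename bound variables apart and move the quantifiers stemming from $Y$ to the front. We obtain $\exists\bar y.\,\chi$, where $\chi$ is an $\wedge$-$\vee$-combination of literals and formulas $\forall x.\,\beta$. Each $\beta$ is existential or, in SGKS only, an $\wedge$-$\vee$-combination of formulas $\forall x'.\,\gamma(\bar y,x,x')$ with existential $\gamma$.

Replace each occurrence of such a formula $\forall x'.\,\gamma$ by $N(x)$, with a fresh unary $N$, and conjoin $\forall xx'.\,N(x)\rightarrow\gamma$ to $\chi$. The new sentence implies the old one, since the occurrences are positive. Conversely, given a model of the old sentence, fix witnesses for $\bar y$ and interpret $N$ by the formula it replaces.

Now $\chi$ can be written as an $\wedge$-$\vee$-combination of formulas $\forall\bar x\exists\bar u.\,\eta$ with quantifier-free $\eta$, where $|\bar x|=1$ for SAF and $|\bar x|=2$ for SGKS. Bring this combination into conjunctive normal form. By Lemma~5.6 of~\cite{V19}, a disjunction of such formulas, with parameters $\bar y$, is equivalent to an explicitly given formula $\exists\bar v\forall\bar x\exists\bar u.\,\eta'$ of exponential length, with quantifier-free $\eta'$ and no new predicate symbols or equality. Since $\forall\bar x$ distributes over conjunction, the result has a prenex form in AF or GKS, respectively.

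Stage~II costs a constant number of exponentials. Neither stage tests formulas for equivalence, and the running time is polynomial in the bounds on the lengths.
\end{proof}

For the lower bound, take new unary symbols $P,Q$ and let
\[
\sigma_n:=\forall x\exists y.\,P(x)\rightarrow\bigl(Q(y)\wedge\fm{eq}(x,y)\bigr).
\]
By Lemma~\ref{lem:forest}, the thread version yields an SAF sentence of length $O(n^2)$, and the path version yields an SF sentence of length $O(n)$.

\begin{theorem}\label{thm:fool}
Let $\psi$ be a prenex sentence of length $s$ with at most $m\le n$ quantifier blocks, possibly with equality and additional unary symbols. Suppose that the finite models of $\sigma_n$, in either version, are exactly the reducts of finite models of $\psi$. Then $5s^2\ge\tow(n-m)$.
\end{theorem}

\begin{proof}
For $S\subseteq H_n$, let $\cA_S$ and $\cB_S$ be copies of $\cH_n$ in which the members of $S$ on level $n$ are marked by $P$ and by $Q$, respectively. A disjoint union $\cA_S\uplus\cB_T$ is layered and has only regular elements. By Lemma~\ref{lem:compare}, it satisfies $\sigma_n$ exactly when $S\subseteq T$. For every $S$ choose an expansion $\cA_S^+\uplus\cB_S^+\models\psi$.

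Let $q_1,\dots,q_m\ge0$ be the block lengths of $\psi$. For a structure with domain $C$, define types of tuples $\bar a$ over $C\cup\{*\}$ of length $q_1+\dots+q_i$. The type $\tp_m(\bar a)$ records which entries are $*$, and the atomic facts about the other entries for equality and the symbols of $\psi$. For $i<m$, put
\[
\tp_i(\bar a):=\{\tp_{i+1}(\bar a\bar b)\mid\bar b\in(C\cup\{*\})^{q_{i+1}}\}.
\]
At most $s$ unary and two binary symbols are involved. So $\tp_m$ takes at most $2^{5s^2}$ values, and $\tp_0$ at most $\twoup{m+1}{5s^2}$.

Replacing one summand of a disjoint union by a structure with the same $\tp_0$ preserves the truth of $\psi$. Indeed, the choices for each block can be matched in either direction: keep the entries from the unchanged summand, regard them as $*$, and match the remaining entries by their type. At the end the same atoms are true on both sides.

Suppose $5s^2<\tow(n-m)$. Then there are fewer than $\tow(n+1)$ types, while $H_n$ has $\tow(n+1)$ subsets. So $\cA_S^+$ and $\cA_T^+$ have the same type for some $S\ne T$, say with $S\not\subseteq T$. It follows that $\cA_S^+\uplus\cB_T^+\models\psi$, a contradiction.
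\end{proof}

With $m=3$, every translation of the SAF sentence $\sigma_n$ into AF or GKS has length at least $\tow(n-4)$ for large $n$. Together with Theorem~\ref{thm:sqrt}, this proves Theorem~\ref{thm:main}(a).

\section{The Seven Remaining Fragments}

The upper bounds amount to counting the steps in the translations of~\cite{V19}.

\begin{lemma}\label{lem:linear}
For SF, SBSR, SGF, SLGF, SGNFO, SFO$^2$, and SFL, a translation of a sentence of length $\ell$ is computable in time $\tow(O(\ell))$.
\end{lemma}

\begin{proof}
For all fragments except SGNFO, use the procedures of~\cite{V19} (Theorem~4.5 and Lemmas~7.3, 9.3, 10.4). In SFL, first renumber the variables so that all indices are at most $\ell$. These procedures treat each quantifier of the input once, from the inside out. Each treatment forms one conjunctive or disjunctive normal form of the scope and shifts the quantifier into it. This raises the length from $s$ to at most $2^{O(s)}$. The final renaming or prenexing is polynomial.

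For SGNFO we arrange the translation as a single pass. Link two variables of a formula $\psi$ if they share an atom. By induction, we turn $\psi$ into an equivalent $\wedge$-$\vee$-combination of GNFO formulas $\beta$, where the free variables of each $\beta$ are free in $\psi$ and lie in one connected component of this graph.

Atoms, conjunctions, and disjunctions need no work. For $\exists y.\,\psi$, form a disjunctive normal form over the formulas $\beta$, and in each disjunct quantify only the conjuncts in which $y$ is free. Their free variables lie in the component of $y$. For $A_1\wedge\dots\wedge A_m\wedge\neg\psi$, separateness ensures that the free variables of each $\beta$ occur in a single $A_i$. Apply De Morgan's laws and replace $\neg\beta$ by $A_i\wedge\neg\beta$. Again there are at most $\ell$ steps, each costing at most $2^{O(s)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
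It remains to prove the lower bounds. For SF and SBSR, apply Theorem~\ref{thm:fool} with $m=2$ to the path version of $\sigma_n$, which has length $O(n)$.

By Lemma~\ref{lem:forest}(c), the path version of $\Xi_n$ has equivalents of length $O(n)$ in SFO$^2$, SFL, SGF $\subseteq$ SLGF, and SGNFO. By Lemma~\ref{lem:hierarchy}, it has a finite model, and all its models have at least $\tow(n)$ elements. By Proposition~\ref{prop:small}, a sentence of FO$^2$, GF, LGF, or GNFO with the same finite models has length at least $\tow(n-3)$ for large $n$.

Finally, the vocabulary of $\Xi_n$ has arity at most two. In a fluted sentence over such a vocabulary, each atom mentions only the two innermost variables in scope. Naming variables by the parity of their index gives an FO$^2$ sentence of the same length. So the bound also holds for FL.
\end{proof}

\section{Separateness and the Complexity of Satisfiability}

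\subsection{Five \Tower-Complete Fragments}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(a)]
For membership, compute a translation by Theorem~\ref{thm:sqrt} or Lemma~\ref{lem:linear} and run a doubly exponential decision procedure for the base fragment.

For hardness, consider \emph{typed sentences}. Each variable ranges over a specified set $H_k$. Atoms are memberships between consecutive types and equalities between distinct variables of the same type. Deciding their truth is \Tower-hard; see~\cite{Vor} for this theory and its history. To recall why, binary relations on $H_h$ are members of $H_{h+3}$ via Kuratowski pairs. A typed sentence of length polynomial in $h$ and $|w|$ can thus assert that there are a linear order on $H_h$ and binary relations encoding an accepting $\tow(h)\times\tow(h)$ computation table of a fixed machine on input $w$.

Let $\theta$ be a typed sentence in negation normal form with types at most $n$. Obtain $\theta^*$ by relativizing each quantifier of type $k$ to $L_k$ and replacing $\in,\notin,=,\ne$ by $\fm{in},\fm{out},\fm{eq},\fm{neq}$. By Lemmas~\ref{lem:compare} and~\ref{lem:hierarchy} and induction on $\theta$, a model of $\Xi_n$ satisfies $\theta^*$ exactly when $\theta$ is true. Hence $\Xi_n\wedge\theta^*$ is satisfiable exactly when $\theta$ is true.

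The variables of $\theta$ become roots of this forest sentence. Its thread version has a prenex form in SGKS by Lemma~\ref{lem:forest}(b). Its path version can be converted into SFO$^2$, SGF $\subseteq$ SLGF, and SGNFO by Lemma~\ref{lem:forest}(c).
\end{proof}

\subsection{Small Models for SAF}

Only (A2) and (A4) keep the reduction just given outside SAF. The next theorem shows that no SAF axioms can take their place.

\begin{theorem}\label{thm:safsmall}
Every satisfiable SAF sentence $\varphi$ of length $\ell$ has a model of size $2^{2^{O(\ell)}}$.
\end{theorem}

\begin{proof}
Let $\cA\models\varphi$ have domain $A$, and write $T_j=\{x_j\}\cup U_j$. We may assume that the prefix is nonempty. A \emph{position} is an assignment to an initial segment of the prefix under which the rest of $\varphi$ holds in $\cA$.

\medskip\noindent\emph{A small tree of positions.}
Let $p$ be a position whose next variable is $x_j$. For $u\in U_j$ and $a,e\in A$, let $t_{p,u}(a,e)$ be the set of $j$-atoms with variables in $Y\cup\{x_j,u\}$ that are true under $p[x_j\mapsto a,u\mapsto e]$. The \emph{profile} of $a$ at $p$ consists of
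\begin{enumerate}
\item[(i)] the set of $y\in Y$ preceding $x_j$ with $p(y)=a$;
\item[(ii)] the set of $j$-atoms with variables in $Y\cup\{x_j\}$ that are true under $p[x_j\mapsto a]$;
\item[(iii)] for each $u\in U_j$, the set $\{t_{p,u}(a,e)\mid e\in A\}$.
\end{enumerate}
There are at most $2^{2\ell+\ell2^\ell}$ profiles at $p$.

Build a tree $\cT$ of positions, starting from the empty one. At an existential variable choose one child. At a universal variable choose one child for each realized profile. Let $C\subseteq A$ be the set of values used in $\cT$. Extend $C$ to $D\subseteq A$ such that, for all nodes $p$ as above, all $u\in U_j$, and all $b\in C$, each set $t_{p,u}(b,e)$ with $e\in A$ is already obtained for some $e\in D$. The depth of $\cT$ is at most $\ell$, so $\cT$, $C$, and $D$ can be taken of size $2^{2^{O(\ell)}}$.

\medskip\noindent\emph{The new structure.}
Put $K:=2^{c\ell}|D|$ for a large constant $c$. The domain $B$ of $\cB$ is the disjoint union of $C$ and $D\times\{1,\dots,K\}$. Call $(d,i)$ a \emph{copy} of $d$. Let $h:B\to A$ fix $C$ and send $(d,i)$ to $d$. If $\bar b$ contains at most one distinct copy, give $R(\bar b)$ the truth value of $R(h(\bar b))$. All other facts are \emph{free}.

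\begin{description}
\item[Claim.] The free facts can be chosen so that the following holds. Let $f$ assign elements of $B$ to some variables of $\varphi$, let $u$ be another variable, and let $d\in D$. Let $\Gamma$ be a set of literals over atoms of $\varphi$ with variables in $\operatorname{dom}f\cup\{u\}$, each containing $u$ and a variable that $f$ maps to a copy. Suppose that substituting $f$ into $\Gamma$ produces no complementary pair. Then some copy of $d$ outside the range of $f$ satisfies $\Gamma$ as the value of $u$.

\item[Proof.] Decide the free facts by independent fair coins. Each of the at least $K-\ell$ candidates succeeds with probability at least $2^{-\ell}$. Different candidates involve disjoint sets of free facts. So one requirement fails with probability at most $\exp(-(K-\ell)2^{-\ell})$. There are at most $(|B|+1)^\ell\,\ell\,|D|\,4^\ell\le K^{O(\ell)}$ requirements. For large $c$, the product of these two numbers is less than $1$.\hfill$\Diamond$
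\end{description}

\noindent\emph{A winning strategy.}
We play the evaluation game for $\varphi$ on $\cB$, building an assignment $f$. Alongside, we follow a branch of $\cT$, building an assignment $p$.

At $y\in Y$, move to the unique child and put $f(y):=p(y)$.

At $x_j$, the opponent picks $f(x_j)=b_j$. Let $p_j$ be the present node. Move to the child whose value $a_j$ has the same profile at $p_j$ as $h(b_j)$.

At $u\in U_j$, move to the unique child. If $b_j$ is a copy, put $d:=p(u)$. If $b_j\in C$, choose $d\in D$ with
\begin{equation}\label{eq:home}
t_{p_j,u}(b_j,d)=t_{p_j,u}(a_j,p(u)).
\end{equation}
This is possible by (iii) and the choice of $D$. Consider the atoms whose last variable in the prefix is $u$ and which contain another variable mapped by $f$ to a copy. Let $\Gamma$ consist of the literals over these atoms that are true in $\cA$ under $p$.

For variables $v,v'$ that precede $u$ and occur in $j$-atoms, $f(v)=f(v')$ implies $p(v)=p(v')$. Indeed, $f$ and $p$ agree on $Y$, and variables of $U_j$ receive unused copies. Moreover, $b_j=f(y)$ with $y\in Y$ implies $h(b_j)=p(y)$, and hence $a_j=p(y)$ by (i). Thus substituting $f$ into $\Gamma$ produces no complementary pair. Let $f(u)$ be the copy of $d$ supplied by the Claim.

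At the end, every atom has the same truth value in $\cB$ under $f$ as in $\cA$ under $p$. This is clear for $0$-atoms. For atoms with last variable $x_j$ it follows from (ii). An atom with last variable $u\in U_j$ is either covered by $\Gamma$, or all its other variables are mapped into $C$. In the latter case its variables lie in $Y\cup\{x_j,u\}$, and its truth value is inherited along $h$. If $b_j$ is a copy, then $x_j$ does not occur in it and $h(f(u))=p(u)$. If $b_j\in C$, then (\ref{eq:home}) applies. Since $p$ satisfies the matrix, so does $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(b)]
A model as in Theorem~\ref{thm:safsmall} can be guessed and checked in doubly exponential time.

For hardness we use the following 2-\NEXP-hard domino problem (\cite{BGG}, Section~6.1). We are given tiles, horizontal and vertical compatibility relations $V_1,V_2$, a number $m$ in unary, and tiles $w_0,\dots,w_{q-1}$ with $q\le m$. The question is whether the torus $(\mathbb Z/N)^2$ with $N=2^{2^m}$ has a tiling that places $w_k$ at $(k,0)$ for all $k<q$.

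Use $m$ unary symbols to give each element an index $\idx(z)<2^m$ in binary. Equality, order, successor modulo $2^m$, and comparison with constants are expressible for indices by quantifier-free formulas of polynomial length. With binary symbols $B_1,B_2$, put
\begin{align*}
\fm{coh}(y)&:=\forall zz'.\,\idx(z)=\idx(z')\rightarrow\bigwedge_{i=1,2}\bigl(B_i(y,z)\leftrightarrow B_i(y,z')\bigr),\\
\fm{one}_i(v,z)&:=\exists u.\,\idx(u)=\idx(z)\wedge B_i(v,u),\\
\fm{zero}_i(v,z)&:=\exists u.\,\idx(u)=\idx(z)\wedge\neg B_i(v,u).
\end{align*}
Suppose all indices occur. Then a \emph{coherent} element, one satisfying $\fm{coh}$, encodes two strings of $2^m$ bits and thus a point of the torus. The formulas $\fm{one}_i$ and $\fm{zero}_i$ read these bits.

Incrementing modulo $N$ flips a bit exactly when all lower bits are $1$. So ``$v'$ is the next point after $v$ in direction $i$'' is a fixed first-order statement about bits and the order of their positions. Write it in negation normal form and replace the bit literals by $\fm{one}$ and $\fm{zero}$. Call the result $\fm{next}_i(v,v')$. In the same way obtain $\fm{notnext}_i(v,v')$ from the negated statement, and $\fm{notat}_k(v)$ from ``$v$ is not $(k,0)$''. These formulas have polynomial length and are correct on coherent arguments.

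Take a unary symbol $P_t$ for each tile $t$. Our sentence says that every element has exactly one tile and, for $i=1,2$ and $k<q$, that
\begin{gather*}
\forall x\exists y.\,\idx(y)\equiv\idx(x)+1\pmod{2^m},\qquad\exists y.\,\fm{coh}(y),\\
\forall x\exists y.\,\fm{coh}(y)\wedge\fm{next}_i(x,y),\qquad\forall x.\,\fm{notat}_k(x)\vee P_{w_k}(x),\\
\forall xx'.\,\fm{notnext}_i(x,x')\vee\bigvee_{(t,t')\in V_i}\bigl(P_t(x)\wedge P_{t'}(x')\bigr).
\end{gather*}
Its prenex form is in SAF. Let every universal variable head its own thread. Put the variable $u$ of $\fm{one}_i(v,z)$ or $\fm{zero}_i(v,z)$ into the same part as $v$, and all other existential variables into $Y$. The only atoms that meet two parts are those of $\fm{coh}(y)$, and there $y\in Y$ precedes the heads $z,z'$.

A tiling gives a model on the torus itself. Choose any surjective index function, and let $B_i(a,b)$ be the bit number $\idx(b)$ of the $i$-th coordinate of $a$. Conversely, in any model all indices occur, some element is coherent, and the set of points encoded by coherent elements is closed under both successor maps. Choose one coherent element for each point. Their tiles form the required tiling.
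\end{proof}

With a single tile, the last construction yields satisfiable SAF sentences of length polynomial in $m$ whose models have at least $2^{2^m}$ elements. So two exponentials are needed in Theorem~\ref{thm:safsmall}.

\section{Conclusion}

All nine separated fragments are non-elementarily more succinct than their base fragments. The tower has linear height for seven of them, and square-root height for SAF and, with auxiliary unary symbols, for SGKS. Succinctness and the cost of reasoning do not always go together. SAF can compare the members of an iterated power set in a structure that already contains it, but it cannot force such a structure, and its satisfiability problem is elementary.

Two questions remain open. We have not determined the constant factors in the heights. Nor do we know whether the upper bound for SGKS can be achieved without auxiliary symbols for those sentences that do have a GKS equivalent.

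\end{document}
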